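# How many separators can one convex function need? An integral test

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $\varepsilon$-separator of a function at a point is the normal vector of a cut through that point which discards no point that is better by more than $\varepsilon$. Let $N(f,\varepsilon)$ be the length of the shortest list containing an $\varepsilon$-separator at every point of the unit ball of $\mathbb R^n$, $n\ge2$. We determine which lower bounds on $N(f,\varepsilon)$ a single Lipschitz convex function can satisfy. For positive nonincreasing $\varphi$, such a function with $N(f,\varepsilon)\ge\varphi(\varepsilon)$ for all small $\varepsilon$ exists if and only if $\int_0^1\varphi(\varepsilon)^4\varepsilon^{2n-2}d\varepsilon<\infty$. The same test holds for the "easy" quasiconvex functions of Frenk, Gromicho and Zhang. It fails for a smooth quasiconvex ratio.

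**Mathematics Subject Classification (2010):** 52A27, 52A41, 41A25, 90C26.

**Keywords:** Separation, quasiconvex functions, approximate subgradients, lower bounds.

## 1. Introduction

Frenk, Gromicho and Zhang [5] study how to compute a vector separating a point from the strict lower level set of a quasiconvex function. In general their method solves an optimization problem at each point. For some classes, including the finite maxima of truncated smooth convex functions which they call *easy*, a membership problem is enough. We ask how far this simplification can go. If an error $\varepsilon$ in the function value is tolerated, all separators of a Lipschitz quasiconvex function on a ball can be taken from a finite list. How long must the list be?

For Lipschitz convex functions, the approximation theorems of Dudley [4] and of Bronshtein and Ivanov [2] give lists of length $O(\varepsilon^{-n/2})$, while the Euclidean norm needs order $\varepsilon^{-(n-1)/2}$. These are the best published bounds known to us. The refinements in [1, 8] concern the facets or vertices of one approximating polytope, whereas a separator may be reused on many levels. For Lipschitz quasiconvex functions, Park and Kim [9] build finite approximations from separating directions and bound their size by a covering number of the domain.

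We consider lower bounds that hold for one function at all small accuracies, and characterize them by an integral test (Theorem 5.3). For example, in every dimension $n\ge2$ there is a Lipschitz convex function needing
$$\varepsilon^{-(2n-1)/4}\big(\log(1/\varepsilon)\big)^{-\beta}$$
separators for all small $\varepsilon$ if and only if $\beta>1/4$. The list may depend on both the function and $\varepsilon$, so the lower bounds apply to every way of computing separators. We make no claim about the cost of finding a short list.

An estimate for each accuracy separately cannot give such a test. We show that the changes of the level sets which force new separators at different accuracies are almost orthogonal, in an inner product defined by the Hessian. Convexity bounds their total energy. This is in the spirit of Dorronsoro's square function estimate [3], although here the Hessian may be arbitrarily degenerate. We also borrow the interplay of primal and dual volumes from [1, 8], and Rogers' method [11] of repairing a random choice, as used in [8].

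Sections 3 and 4 prove that the test is necessary. Section 5 constructs the functions showing that it is sufficient, and Section 6 contains examples.

## 2. Lists of separators

Throughout, $n\ge2$, $d:=n-1$ and
$$\alpha:=\frac{2n-1}{4}=\frac d2+\frac14 .$$
We write $B$ for the closed Euclidean unit ball of the space at hand and $|X|$ for the volume of a set $X$. Unless stated otherwise, the positive constants $c,C$ and those implied by $\lesssim$ and $\gtrsim$ depend only on $n$.

**Definition 2.1.** Let $f:B\to\mathbb R$ and $\varepsilon>0$. A nonzero vector $u\in\mathbb R^n$ is an *$\varepsilon$-separator* at $x_0\in B$ if
$$\langle u,x-x_0\rangle<0\quad\text{for every }x\in B\text{ with }f(x)<f(x_0)-\varepsilon .$$
The least cardinality of a set containing an $\varepsilon$-separator at every $x_0\in B$ is denoted by $N(f,\varepsilon)$.

Clearly $N(f,\varepsilon)$ is nonincreasing in $\varepsilon$. Put $\psi(u,r):=\inf\{f(x):x\in B,\ \langle u,x\rangle\ge r\}$. Then $u$ is an $\varepsilon$-separator at $x_0$ exactly when $\psi(u,\langle u,x_0\rangle)\ge f(x_0)-\varepsilon$. So $N(f,\varepsilon)$ also counts the terms that must be kept in a dual representation like that of [5, Lemma 3.1] to recover $f$ within $\varepsilon$.

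**Definition 2.2.** A function on $B$ is called *easy* if it has the form $f=\max_{1\le i\le m}g_i\circ v_i$, with $v_i:B\to\mathbb R$ convex and Lipschitz and $g_i:\mathbb R\to\mathbb R$ nondecreasing and Lipschitz.

Easy functions are quasiconvex. The choice $g_i(r)=\min\{r,\gamma_i\}$ shows that they include the class of [5, Section 6.2], restricted to $B$.

**Lemma 2.3.** *If $\lambda\ge1$ is a Lipschitz constant for all $g_i$ and $v_i$ above, then $N(f,\varepsilon)\le\sum_iN(v_i/\lambda,\varepsilon/\lambda^2)$.*

*Proof.* If $i$ is active at $x_0$, then $f(x)<f(x_0)-\varepsilon$ implies $v_i(x)<v_i(x_0)-\varepsilon/\lambda$. $\square$

For the upper bound it therefore suffices to consider 1-Lipschitz convex functions.

## 3. On approximate subdifferentials depending on a parameter

Locally, the level surfaces of a convex function are graphs of the functions $-G(\cdot,t)$, where $t$ is the level and $G$ is jointly convex. We first study this situation.

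Call $G:\mathbb R^d\times[0,1]\to\mathbb R$ *admissible* if it is smooth and convex, the matrix $A:=\nabla_y^2G$ is positive definite, and
$$\big|G(y,t)-|y|^2/2\big|\le30,\qquad|\partial_tG|\le30 .$$
Fix an admissible $G$. Write $G_t:=G(\cdot,t)$, let $G_t^*$ be its conjugate, and put
$$D_t(y,p):=G_t(y)+G_t^*(p)-\langle p,y\rangle\ge0,$$
$$T_t(y,h):=\{p:D_t(y,p)\le h\},\qquad S_t(p,h):=\{y:D_t(y,p)\le h\}.$$
Thus $T_t(y,h)$ is the set of $h$-subgradients of $G_t$ at $y$.

A *target of accuracy* $\varepsilon\in(0,1]$ is a set $T_t(y,\varepsilon)$ with $|y|\le1$ and $t\in[0,1]$. Let $N_G(\varepsilon)$ be the least number of points meeting all these targets. It is finite by compactness. Since $|D_t(y,p)-|y-p|^2/2|\le60$, all targets lie in a fixed ball $\Omega$, and all $y$ with $\nabla G_t(y)\in\Omega$ lie in a fixed ball $Q$.

**Lemma 3.1.** *Suppose $y\ne y'$ and $D_t(y,p_0)+D_t(y',p_0)\le a$ for some $p_0$. Then $T_t((y+y')/2,h)$ is contained in $T_t(y,a+2h)$ and in a slab of width $2(a+2h)/|y-y'|$.*

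*Proof.* The quantity $D_t(y,p)+D_t(y',p)-2D_t((y+y')/2,p)$ does not depend on $p$, so it is at most $a$. On the set in question, both $D_t(y,\cdot)$ and $D_t(y',\cdot)$ therefore take values in $[0,a+2h]$. Their difference is affine with gradient $y'-y$. $\square$

A *frame* $b=(p_b,P,h)$ consists of a point, an invertible matrix and a height $h>0$. It defines new coordinates and a new function by
$$p=p_b+P\hat p,\qquad y=hP^{-T}\hat y,\qquad\hat G_t(\hat y)=\big(G_t(y)-\langle p_b,y\rangle\big)/h .$$
In these coordinates
$$\nabla\hat G_t=P^{-1}(\nabla G_t-p_b),\qquad \hat A=hP^{-1}AP^{-T},\qquad \hat D_t=D_t/h,$$
and Lemma 3.1 remains valid. With $\tau_b:=|\det P|$ and $V_b:=h^d/\tau_b$ we have $dp=\tau_b\,d\hat p$ and $dy=V_b\,d\hat y$.

For every $z$ and every constant $C$,
$$\int_{\{|\hat y-z|\le C,\ |\nabla\hat G_t|\le C\}}(1+\operatorname{tr}\hat A)\,dy\lesssim V_b .\tag{3.1}$$
This follows by integrating $\partial_{ii}\hat G_t$ along lines parallel to the $i$th axis, on which $\partial_i\hat G_t$ is increasing.

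The next lemma finds a suitable frame inside every target. It is important that its last property holds for all values of the parameter.

**Lemma 3.2.** *There is $c_0=c_0(n)\in(0,1)$ such that every target $T$ of accuracy $\varepsilon$ admits an integer $j\ge0$ and a frame $b$ of height $h=c_02^{-j}\varepsilon$ with the following properties.*

1. *$p_b+64PB\subseteq T$ and $|T|\gtrsim2^{(d+1)j}\tau_b$.*
2. *For some $t_b$ and $z$ we have $|\nabla\hat G_{t_b}|\le1$ on $z+2B$.*
3. *For all $t$ and $y$, if $T_t(y,h)\subseteq T$ then $|T_t(y,h)|\gtrsim\tau_b$.*

*Proof.* Consider all sets $T_t(y,2^{-j}\varepsilon)\subseteq T$ with $j\ge0$, and assign to each the cost $2^{(d+1)j}|T_t(y,2^{-j}\varepsilon)|$. Such a set has $y\in Q$. By smoothness it contains a ball of radius $c_G2^{-j}\varepsilon$, with $c_G>0$ depending on $G$. Hence the infimum of the cost is positive.

Choose $T_1=T_{t_b}(y_1,2^{-j}\varepsilon)$ with cost at most twice the infimum. Then $2^{(d+1)j}|T_1|\le2|T|$, and for integers $i\ge0$
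$$T_t(y,2^{-j-i}\varepsilon)\subseteq T\quad\Longrightarrow\quad|T_t(y,2^{-j-i}\varepsilon)|\ge2^{-(d+1)i-1}|T_1|.\tag{3.2}$$

By John's theorem [6], every convex body in $\mathbb R^d$ has an affine image between $B$ and $dB$. So there is a frame of height $2^{-j}\varepsilon$ in which $B\subseteq T_1\subseteq dB$. We work in this frame and omit the hats. Put $H:=D_{t_b}(y_1,\cdot)$, so that $T_1=\{H\le1\}$ and $\min H=0$.

Suppose $H(p)\le1/4$ and $\nabla H(p)\neq0$. Apply Lemma 3.1 to $y_1$ and $y'=y_1+\nabla H(p)$, with $a=h=1/4$. It gives a subset of $T_1$ of volume $\lesssim1/|\nabla H(p)|$, and (3.2) bounds this volume from below. Hence $|\nabla H|\le C_1$ on $\{H\le1/4\}$, for some $C_1=C_1(n)\ge1$.

Put $\kappa:=1/(8d^2)$ and let $p_*$ minimize $H(p)-\kappa|p|^2$ on $T_1$. The minimum is nonpositive, so $H(p_*)\le1/8$. With $r:=1/(512C_1)$, the gradient bound gives $p_*+64rB\subseteq T_1$. In particular $p_*$ is an interior minimizer. For $y_*:=y_1+\nabla H(p_*)$ it follows that
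$$D_{t_b}(y_*,p)\ge\kappa|p-p_*|^2\qquad(p\in T_1).$$
If $|y-y_*|\le\kappa r$, then $D_{t_b}(y,p)\ge D_{t_b}(y,p_*)$ on the sphere $|p-p_*|=r$. The minimizer $\nabla G_{t_b}(y)$ of the strictly convex function $D_{t_b}(y,\cdot)$ therefore lies in $p_*+rB$.

Now move the centre of the frame to $p_*$, multiply its matrix by $r$, and multiply its height by $c_0:=\kappa r^2/2$. Properties 1 and 2 hold. Property 3 follows from (3.2) with $i=\lceil\log_2(1/c_0)\rceil$. $\square$

For each target we fix such a frame, together with $j$ and $t_b$, and call it the *box* of the target.

We next measure for how long a box keeps property 2, allowing translations in $y$. Fix a smooth $\theta:\mathbb R^d\to[0,1]$ which equals $1$ on $B$ and vanishes outside $2B$. Define
$$\Phi_b(t):=\max_z\int\theta(\hat y-z)\,\theta(\nabla\hat G_t(\hat y))\,d\hat y .$$
The integral is smooth in $(z,t)$ and vanishes for large $z$. Hence $\Phi_b$ is Lipschitz, and we may take a Borel choice $z=z_b(t)$ of maximizer. By property 2, $\Phi_b(t_b)=\int\theta$.

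Put $\eta_0:=|B/8|/2$, and let $I_b$ be the component of $\{t:\Phi_b(t)\ge\int\theta-\eta_0\}$ containing $t_b$. For $t\in I_b$ let
$$X_b(t):=\{y:|\hat y-z|\le2,\ |\nabla\hat G_t(\hat y)|\le2\}\subseteq Q .$$

**Lemma 3.3.** *If $t\in I_b$, then $|X_b(t)|\gtrsim V_b$ and $|\nabla\hat G_t|\le4$ on $z+B/2$. Moreover, for every $y\in X_b(t)$ we have, in the coordinates of $b$,*
$$z+B/2\subseteq S_t(\nabla G_t(y),15h)\subseteq z+CB .\tag{3.3}$$

*Proof.* The volume bound follows from $|X_b(t)|\ge V_b\Phi_b(t)$.

The part of $z+B$ on which $|\nabla\hat G_t|>2$ has volume at most $\eta_0$. Take $x\in z+B/2$, and let $e$ be a unit vector in the direction of $\nabla\hat G_t(x)$. The ball $x+3e/8+B/8$ contains a point $x'$ with $|\nabla\hat G_t(x')|\le2$. Monotonicity of the gradient gives
$$\tfrac14|\nabla\hat G_t(x)|\le\langle\nabla\hat G_t(x),x'-x\rangle\le\langle\nabla\hat G_t(x'),x'-x\rangle\le1 .$$

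Let $\hat p=\nabla\hat G_t(\hat y)$. For $x\in z+B/2$ we have $\hat D_t(x,\hat p)\le\langle\nabla\hat G_t(x)-\hat p,x-\hat y\rangle\le15$. For $x=z$ the bound is $12$. This proves the first inclusion.

Now let $x\ne z$ satisfy $\hat D_t(x,\hat p)\le15$. By Lemma 3.1, the set $\{\hat D_t((x+z)/2,\cdot)\le1\}$ lies in $\{\hat D_t(z,\cdot)\le29\}$ and in a slab of width $58/|x-z|$. The gradient bound on $z+B/2$ shows that every $29$-subgradient at $z$ has norm at most $62$. So the set lies in the target and has volume $\lesssim1/|x-z|$ in these coordinates. Property 3 of Lemma 3.2 yields $|x-z|\le C$. $\square$

For vector fields on $Q$ introduce the inner product
$$(u,w)_t:=\int_Q\langle A(y,t)u(y),w(y)\rangle\,dy,$$
with norm $\|\cdot\|_t$. For $t\in I_b$ put
$$w_b:=\sqrt h\,\theta(\hat y-z)\,P^{-T}\nabla\theta(\nabla\hat G_t(\hat y)).$$
This field vanishes outside $X_b(t)$. Finally, put $v:=A^{-1}\nabla_y\partial_tG$.

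**Lemma 3.4.** *We have $\int_0^1\|v\|_t^2dt\lesssim1$. For $t\in I_b$ we have $\|w_b\|_t^2\lesssim V_b$ and $\int Aw_b\,dy=0$. For almost every $t\in I_b$,*
$$V_b\,\Phi_b'(t)=h^{-1/2}(w_b,v)_t .\tag{3.4}$$

*Proof.* Joint convexity gives $\langle Av,v\rangle\le\partial_{tt}G$, and $\int_0^1\partial_{tt}G\,dt\le60$. This proves the first claim.

Write $u:=\theta(\hat y-z)\nabla\theta(\nabla\hat G_t)$. Then $\langle Aw_b,w_b\rangle=\langle\hat Au,u\rangle$, so the second claim follows from (3.1). Also $Aw_b=h^{-1/2}P\hat Au$, and integration by parts gives
$$\int\hat Au\,d\hat y=-\int\nabla\theta(\hat y-z)\,\theta(\nabla\hat G_t)\,d\hat y .$$
The right side is zero because $z$ is a maximizer.

At an interior point where $\Phi_b$ is differentiable, its derivative can be computed with the maximizer held fixed. Since $\partial_t\nabla\hat G_t=P^{-1}Av$, this gives (3.4). $\square$

## 4. Counting separators

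Two boxes $b,b'$ *interfere* if $X_b(t)\cap X_{b'}(t)\ne\emptyset$ for some $t\in I_b\cap I_{b'}$. A finite family $\mathcal F$ of boxes is *sparse of type $(h,V)$* if its members have height $h$, satisfy $V\le V_b\le2V$, and no two of them interfere. For such a family put
$$W_{\mathcal F}(t):=\sum_{b\in\mathcal F:\ t\in I_b}\pm w_b,\qquad\beta(\mathcal F):=\int_0^1(W_{\mathcal F},v)_t\,dt .$$
The sign is negative where $\Phi_b'(t)<0$ and positive otherwise.

**Lemma 4.1.** *If $\mathcal F$ is sparse of type $(h,V)$, then $\|W_{\mathcal F}\|_t\lesssim1$, $\ 0\le\beta(\mathcal F)\lesssim1$, and*
$$\#\mathcal F\lesssim\frac{\sqrt h+\beta(\mathcal F)}{V\sqrt h}.$$

*Proof.* For fixed $t$ the sets $X_b(t)$ are disjoint subsets of $Q$. By Lemma 3.3,
$$\sum_{b\in\mathcal F:\ t\in I_b}V_b\lesssim1 .\tag{4.1}$$
Together with Lemma 3.4 this proves the first two claims. It also shows that $\lesssim1/V$ members have $I_b=[0,1]$. Every other member has $\int_{I_b}|\Phi_b'|\,dt\ge\eta_0$. By (3.4), their number is at most $\beta(\mathcal F)/(\eta_0V\sqrt h)$. $\square$

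### 4.1. Different accuracies are almost orthogonal

A box of smaller height need not be smaller in every direction. The volume condition in the next lemma ensures that most of them are.

**Lemma 4.2.** *Let $\mathcal F$ and $\mathcal F'$ be sparse of types $(h,V)$ and $(\delta h,V')$, where $\delta\le1/2$ and $V'\le\delta^{d/2-3/8}V$. Then for every $t$*
$$|(W_{\mathcal F},W_{\mathcal F'})_t|\lesssim\delta^{1/(32d)} .$$

*Proof.* Fix $t$, omit it from the notation, and consider only boxes whose intervals contain $t$. Put $\eta:=1/(16d)$ and $\rho:=\delta^{1/2+\eta}$.

Fix $b\in\mathcal F$ and use its coordinates. Let $b'\in\mathcal F'$ satisfy $X_b\cap X_{b'}\ne\emptyset$. The unit $y$-ball of $b'$ is an ellipsoid with semiaxes $\lambda_1\le\dots\le\lambda_d$, whose product is $V_{b'}/V_b\le2\delta^{d/2-3/8}$. The unit $p$-ball of $b'$ has semiaxes $\delta/\lambda_i$. Call $b'$ *thin for $b$* if $\lambda_1<\rho$.

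*Boxes that are not thin.* In this case $\lambda_d\le2\delta^{1/8-(d-1)\eta}\le2\delta^{1/16}$ and $\delta/\lambda_1\le\delta^{1/16}$. Hence $(\hat y,\nabla\hat G)$ varies by $\lesssim\delta^{1/16}$ on $X_{b'}$. The same is true of the field $u$ from the proof of Lemma 3.4. Since $\int Aw_{b'}\,dy=0$, we may subtract from $w_b$ its value at a point of $X_{b'}$. This gives
$$|(w_b,w_{b'})|\lesssim\delta^{1/16}\Big(\int_{X_{b'}}\operatorname{tr}\hat A\,dy\Big)^{1/2}|X_{b'}|^{1/2}.$$
These sets $X_{b'}$ are disjoint and lie in a region of the form (3.1). By the Cauchy–Schwarz inequality, their total contribution is $\lesssim\delta^{1/16}V_b$. By (4.1), the sum over $b$ is $\lesssim\delta^{1/16}$.

*Thin boxes.* Let $U_b$ be the union of the sets $X_{b'}$ with $b'$ thin for $b$. We claim that
$$|U_b|\lesssim\delta^\eta V_b .\tag{4.2}$$

Take $y\in X_{b'}$ and $y_1\in X_b\cap X_{b'}$. Then
$$D(y,\nabla G(y_1))\le\langle\nabla G(y)-\nabla G(y_1),y-y_1\rangle\le16\delta h\le15h .$$
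By (3.3) for $b$, the point $\hat y$ lies in the convex set
$$Z:=\{x:|x-z|\le C,\ \hat G(x)-\hat G(z)\le15+2C\}.$$
Since $|\nabla\hat G(z)|\le4$, the oscillation of $\hat G$ on $Z$ is $\lesssim1$.

By (3.3) for $b'$, the convex set $S(\nabla G(y),15\delta h)$ contains no ball of radius $C\rho$ in the coordinates of $b$. With $r:=\sqrt d\,C\rho$, it therefore misses one of the points $\hat y\pm re_i$. For that index and sign,
$$|\partial_i\hat G(\hat y\pm re_i)-\partial_i\hat G(\hat y)|\ge15\delta/r\gtrsim\delta^{1/2-\eta}.\tag{4.3}$$

Consider a line parallel to $e_i$, and put $K:=\delta^{-\eta}$. By convexity, the points of $Z$ on this line where $|\partial_i\hat G|>K$ have length $\lesssim1/K$. Let $q$ be the truncation of $\partial_i\hat G$ to $[-2K,2K]$ along the line. It is monotone, so
$$\int|q(s\pm r)-q(s)|\,ds\le4Kr .$$
At the remaining points satisfying (4.3), the integrand is $\gtrsim\delta^{1/2-\eta}$. Their length is therefore $\lesssim Kr\delta^{\eta-1/2}\lesssim\delta^\eta$. Integrating over the lines that meet $Z$ proves (4.2).

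Let $U:=\bigcup_bU_b$. Lemmas 3.3 and 3.4, with (4.1) and (4.2), give $\|1_UW_{\mathcal F'}\|^2\lesssim|U|\lesssim\delta^\eta$. The supports within each family are disjoint. Hence all thin pairs together contribute at most $\|W_{\mathcal F}\|\,\|1_UW_{\mathcal F'}\|\lesssim\delta^{\eta/2}$. $\square$

### 4.2. Choosing the list

We first show that one box can take care of all comparable boxes that interfere with it.

**Lemma 4.3.** *Let $b$ be a box with index $j$. Let $\mathcal T_b$ consist of the targets whose boxes $b'$ interfere with $b$, have the same index and height as $b$, and satisfy $1/2\le\tau_{b'}/\tau_b\le2$.*

1. *Some set of at most $C$ points meets every member of $\mathcal T_b$.*
2. *There are at most $C2^{Cj}$ simplices in $\Omega$, each of volume $\gtrsim2^{(d+1)j}\tau_b$, such that every member of $\mathcal T_b$ contains one of them.*

*Proof.* Apply (3.3) to both boxes at a common point $y\in X_b(t)\cap X_{b'}(t)$. It shows that each of their unit $y$-balls lies in a constant multiple of the other. By polarity the same holds for their unit $p$-balls. Both centres are within distance $2$ of $\nabla G_t(y)$ in their own coordinates. So, in the coordinates of $b$, every $T\in\mathcal T_b$ contains a ball $x+cB$ with $|x|\le C$. A bounded part of a cubic grid of mesh $c/(2\sqrt d)$ proves the first claim.

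Put $\Lambda:=2^{(d+1)j}$. In these coordinates $|T|\gtrsim\Lambda$, by Lemma 3.2. Intersecting $T$ with a suitable ball centred at $x$ gives a convex set $T'\supseteq x+cB$ whose volume is comparable to $\Lambda$. Its diameter is $\lesssim\Lambda$, because it contains $x+cB$.

Every point of $(x+T')/2$ lies in a grid cube contained in $T'$. So the convex hull of the grid points in $T'$ has volume $\gtrsim\Lambda$. A largest simplex with vertices among these points also has volume $\gtrsim\Lambda$. There are at most $(C\Lambda)^{d(d+1)}$ possible simplices. $\square$

**Theorem 4.4.** *For every admissible $G$,*
$$\sum_{k\ge0}\big(2^{-\alpha k}N_G(2^{-k})\big)^4\lesssim1 .$$

*Proof.* Fix $k_0$. For $0\le k\le k_0$ put
$$a_k:=2^{-\alpha k}N_G(2^{-k}),\qquad\bar a_k:=\max_{k\le l\le k_0}2^{-(l-k)/8}a_l,\qquad m_k:=2^{\alpha k}\bar a_k/8 .$$
Summing a geometric series gives $\|\bar a\|_4^2\le2\|a\|_4^2$. For $l>k$ we have $m_l/m_k\le2^{(\alpha+1/8)(l-k)}$.

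Divide the boxes of the targets of accuracy $2^{-k}$ into classes, according to their index $j\ge0$ and the integer $i$ for which
$$2^i\le2^{(d+1)j}m_k\tau_b<2^{i+1}.$$
In each class choose a sparse family $\mathcal F_{ijk}$ of maximal cardinality. This is possible by Lemma 4.1. Its type is given by
$$h=c_02^{-j-k},\qquad V=h^d\,2^{(d+1)j-i-1}m_k .$$
By maximality, every target of the class belongs to $\mathcal T_b$ for some $b\in\mathcal F_{ijk}$. Writing $\beta_{ijk}:=\beta(\mathcal F_{ijk})$, Lemma 4.1 gives
$$\#\mathcal F_{ijk}\lesssim2^{i-j/2}\,\frac{2^{2\alpha k}}{m_k}\,\big(2^{-k/2}+\beta_{ijk}\big).\tag{4.4}$$

Fix $i$ and $j$. For $l>k$, the families $\mathcal F_{ijk}$ and $\mathcal F_{ijl}$ satisfy the hypotheses of Lemma 4.2 with $\delta=2^{k-l}$, since $d-\alpha-1/8=d/2-3/8$. Consider the Gram matrix of the fields $W_{\mathcal F_{ijk}}$, $0\le k\le k_0$, in the inner product $\int_0^1(\cdot,\cdot)_t\,dt$. Its absolute row sums are $\lesssim1$, and hence so is its operator norm. By Lemma 3.4,
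$$\sum_k\beta_{ijk}^2\lesssim\int_0^1\|v\|_t^2\,dt\lesssim1 .\tag{4.5}$$

Now fix $k$ and choose $\lceil m_k\rceil$ independent uniform points in $\Omega$. For $b\in\mathcal F_{ijk}$, Lemma 4.3 shows that they miss some member of $\mathcal T_b$ with probability at most
$$\pi_{ij}:=\min\{1,\ C2^{Cj}\exp(-c2^i)\}.$$
Whenever this happens, add the at most $C$ points provided by the same lemma. The resulting set meets every target. Taking the expectation of its size and using (4.4), we obtain
$$N_G(2^{-k})\le m_k+1+C\,\frac{2^{2\alpha k}}{m_k}\,Y_k,\qquad Y_k:=\sum_{i,j}2^{i-j/2}\pi_{ij}\big(2^{-k/2}+\beta_{ijk}\big).$$
We have $\sum_{i\in\mathbb Z}2^i\pi_{ij}\lesssim1+j$. So (4.5) and Minkowski's inequality give $\|Y\|_2\lesssim1$.

The last bound on $N_G$ reads $a_k\le\bar a_k/8+2^{-\alpha k}+CY_k/\bar a_k$. Multiplying by $a_k\le\bar a_k$ gives
$$a_k^2\le\tfrac14\bar a_k^2+2\cdot2^{-2\alpha k}+CY_k .$$
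Taking $\ell_2$ norms yields $\|a\|_4^2\le\frac12\|a\|_4^2+C$. The constant does not depend on $k_0$, and the result follows. $\square$

We now return to functions on the unit ball of $\mathbb R^n$.

**Theorem 4.5.** *If $n\ge2$ and $f:B\to\mathbb R$ is convex and 1-Lipschitz, then*
$$\int_0^1N(f,\varepsilon)^4\,\varepsilon^{2n-2}\,d\varepsilon\le C(n).$$

*Proof.* Assume $\min_Bf=0$. The function has a convex 1-Lipschitz extension to $\mathbb R^n$. So at each $x_0\in B$ we can choose a subgradient $\xi=\xi(x_0)$, and it satisfies $f(x_0)/2\le|\xi|\le1$. Fix a set of $\lesssim1$ unit vectors $e$ such that every $\xi$ satisfies $\langle\xi,e\rangle\ge|\xi|/2$ for one of them.

For such an $e$ and $r=2^{-j}$, $j\ge0$, let $Z_{e,j}$ consist of the points $x_0$ with $r/2<|\xi|\le r$ and $\langle\xi,e\rangle\ge|\xi|/2$. Suppose this set is nonempty. Write $x=(y,w)$, where $w=\langle x,e\rangle$, and define
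$$G^0(y,t):=\sup_{x_0\in Z_{e,j}}\frac{f(x_0)+\langle\xi,(y,0)-x_0\rangle-2rt}{\langle\xi,e\rangle}.$$
This function is convex, 2-Lipschitz in $y$ and 8-Lipschitz in $t$, and $|G^0(0,0)|\le6$.

Fix $k_0$. Mollify $\max\{G^0,|y|^2/2-20\}$ with a symmetric kernel of small support, and take a convex combination with $|y|^2/2$, giving the latter a small positive weight. This produces an admissible $G_{e,j}$ within $2^{-k_0-2}$ of $G^0$ for $|y|\le1$, $t\in[0,1]$.

Let $\varepsilon=2^{-k}$ with $k\le k_0$. If $f(x_0)\le\varepsilon$, every nonzero vector is an $\varepsilon$-separator at $x_0$. Otherwise $x_0=(y_0,w_0)$ lies in some $Z_{e,j}$ with $j\le k$. Put $t_0:=f(x_0)/(2r)\in[0,1]$. Then $w_0+G^0(y_0,t_0)\ge0$. On the other hand, every $x=(y,w)\in B$ with $f(x)<f(x_0)-\varepsilon$ satisfies
$$w+G^0(y,t_0)\le\big(f(x)-f(x_0)\big)/r<-\varepsilon/r .$$
If $p$ is an $\varepsilon/(2r)$-subgradient of $G_{e,j}(\cdot,t_0)$ at $y_0$, it follows that
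$$\langle p,y-y_0\rangle+w-w_0\le G^0(y,t_0)-G^0(y_0,t_0)+\varepsilon/r+w-w_0<0 .$$
So $(p,1)$ is an $\varepsilon$-separator at $x_0$. Hence
$$N(f,2^{-k})\le1+\sum_e\sum_{j\le k}N_{G_{e,j}}\big(2^{-(k-j+1)}\big).$$

Multiply by $2^{-\alpha k}$ and take the $\ell_4$ norm over $k\le k_0$. By Theorem 4.4, the pair $(e,j)$ contributes $\lesssim2^{-\alpha j}$. Therefore $\sum_k(2^{-\alpha k}N(f,2^{-k}))^4\lesssim1$. Since $N(f,\cdot)$ is nonincreasing and $4\alpha=2n-1$, the theorem follows. $\square$

## 5. A function that needs many separators at every accuracy

We construct a family of densities on an interval of slopes. At each time and scale, much of the mass is concentrated on a small part of the interval, while the time average is exactly uniform. The construction is a deterministic, time-dependent relative of the multiplicative cascades studied in [7]. A saturation term prevents losses from accumulating over the scales.

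Let $(\omega_k)_{k\ge0}$ satisfy
$$\omega_0=1,\qquad\omega_{k+1}/\omega_k\in\{1/2,2\},\qquad\sum_k\omega_k^2<\infty .\tag{5.1}$$
In this section constants may also depend on this sequence. Put
$$R:=2^{10},\qquad m:=8R,\qquad M_k:=R^k,\qquad\sigma_k:=2^{-15k}\omega_k .$$
Divide $[0,1]$ into *$k$-intervals* of length $\sigma_k$. Notice that $\sigma_k/\sigma_{k+1}$ is a multiple of $2m$, and that $\sigma_k^2M_k^3=\omega_k^2$.

Choose a smooth $\chi\ge0$ on $\mathbb R/\mathbb Z$ such that the $m$ translates $\chi(s-i/m)$ sum to $1$ and at most two of them are nonzero at any point. Divide $[0,1]$ into $2m$ equal intervals, and group them into $m$ pairs symmetric about $1/2$. Put $K(x,s):=m\chi(s-i/m)$ for $x$ in the $i$th pair. Then $0\le K\le m$ and
$$\int_0^1K\,dx=\int_0^1K\,ds=1,\qquad\int_0^1\sqrt K\,dx\le\sqrt{2/m}=\frac1{2\sqrt R}.\tag{5.2}$$

We define $\rho_k(p,t)$ on $[0,1]^2$ recursively, starting from $\rho_0:=1$. It will be positive, smooth in $t$, and constant in $p$ on each $k$-interval. On such an interval let $x\in[0,1]$ be the relative position of $p$, and put
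$$E_k:=\frac{M_k\rho_k}{M_k+\rho_k},\qquad\Theta_k(t):=\frac{\int_0^tE_k\,ds}{\int_0^1E_k\,ds},\qquad\rho_{k+1}:=\rho_k-E_k+E_k\,K(x,\Theta_k(t)).$$
Call a $k$-interval *heavy* if $\rho_k\ge M_k/(16R)$ on it for some $t$.

**Lemma 5.1.** *The following statements hold for all $k$.*

1. *For every $t$, the difference $\rho_{k+1}-\rho_k$ has zero integral and zero first moment on each $k$-interval.*
2. *$|\partial_t^i\rho_k|\lesssim M_k^{i+1}$ for $i=0,1,2$.*
3. *At least $1/(2\sigma_k)$ of the $k$-intervals are heavy.*

*Proof.* The first statement follows from (5.2) and the symmetry of $K$. In particular $\int\rho_k\,dp=1$. The substitution $s=\Theta_k(t)$ shows that $\int_0^1E_kK\,dt=\int_0^1E_k\,dt$. Hence
$$\int_0^1\rho_k(p,t)\,dt=1\quad\text{for every }p.\tag{5.3}$$

From $\rho_{k+1}\le\rho_k+mM_k$ we get $\rho_k\le16M_k$. Thus $\rho_k/17\le E_k\le M_k$, and (5.3) gives $\int_0^1E_k\,dt\ge1/17$. With primes denoting derivatives in $t$,
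$$|E_k'|\le|\rho_k'|,\qquad|E_k''|\le|\rho_k''|+\frac{2|\rho_k'|^2}{M_k},\qquad\Theta_k'\le17M_k,\qquad|\Theta_k''|\le17|\rho_k'| .$$
It follows that $\sup|\rho_{k+1}'|\le(m+1)\sup|\rho_k'|+CM_k^2$. Since $m+1\le R^2/2$, induction gives $|\rho_k'|\lesssim M_k^2$. Differentiating once more gives $\sup|\rho_{k+1}''|\le(m+1)\sup|\rho_k''|+CM_k^3$, and so $|\rho_k''|\lesssim M_k^3$.

For the last statement fix $t$ and put $q_k:=\sqrt{M_k}\int\sqrt{\rho_k}\,dp$. We have $\rho_k-E_k\le\rho_k^2/M_k$ and $E_k\le\rho_k$. With (5.2) this gives $q_{k+1}\le\sqrt R+q_k/2$, and therefore $q_k\le2\sqrt R$. Consequently
$$\int_{\{\rho_k<M_k/(16R)\}}\rho_k\,dp\le\frac{q_k}{4\sqrt R}\le\frac12 .$$
So the heavy intervals carry mass at least $1/2$ at every time. Integrating over $t$ and using (5.3) shows that their total length is at least $1/2$. $\square$

**Lemma 5.2.** *Put $\varepsilon_k:=\sigma_k^2M_k=2^{-20k}\omega_k^2$. There are $c>0$ and a continuously differentiable convex function $f$ on $\mathbb R^n$, 1-Lipschitz on $B$, such that*
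$$N(f,c\varepsilon_k)\ge c\,\omega_k^{1/2}\varepsilon_k^{-\alpha}\qquad\text{for all }k .$$

*Proof.* For $p\in\mathbb R$ put $H_k(p,t):=\int_0^1(p-r)_+\,\rho_k(r,t)\,dr$. By the first part of Lemma 5.1, only the $k$-interval containing $p$ contributes to $H_{k+1}-H_k$. This difference vanishes outside $[0,1]$ and at the multiples of $\sigma_k$. By the second part,
$$|\partial_t^i(H_{k+1}-H_k)|\lesssim\sigma_k^2M_k^3=\omega_k^2\qquad(i=0,1,2).$$

By (5.1), the functions $H_k$ converge uniformly to a function $H$ with continuous and bounded derivatives $\partial_tH$ and $\partial_{tt}H$. The function $H(\cdot,t)$ is convex, has slopes in $[0,1]$, and agrees with $H_k(\cdot,t)$ at all multiples of $\sigma_k$. It is strictly convex on $[0,1]$, because each $H_k(\cdot,t)$ is.

Choose $C_1,C_2,C_3$ so that all the functions
$$\gamma_p(t):=C_1t^2-C_2t-H(p,t),\qquad p\in[0,1],$$
are convex on $[0,1]$ with derivative in $[-C_3,-1]$. Extend them affinely to $C^1$ functions on $\mathbb R$. For $y\in\mathbb R$ and $z\in\mathbb R^{n-2}$ let
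$$\Gamma(y,z,t):=\max_{0\le p\le1}\big(py+\gamma_p(t)\big)+|z|^2/2 .$$
(The variable $z$ is absent if $n=2$.) The function $\Gamma$ is convex. For $t\in[0,1]$ the maximizer is unique, so $\Gamma$ is differentiable there. For $t\notin[0,1]$ we only need that $\Gamma$ decreases in $t$ at a rate between $1$ and $C_3$.

Define $F(y,z,w)$ as the unique $t$ with $w+\Gamma(y,z,t)=0$. Its epigraph is $\{w+\Gamma\le0\}$, so $F$ is a finite convex function on $\mathbb R^n$.

Fix $k$ and put $\Delta:=\varepsilon_k/(32R)$. Let $J=[p_0,p_0+\sigma_k]$ be heavy at time $t$. Consider the chords of $H(\cdot,t)$ over the two adjacent intervals of length $\sigma_k$. Their slopes differ by at least $\int_J\rho_k\,dp\ge2\Delta/\sigma_k$. Let $y_J\in[0,1]$ be the average of these slopes. By convexity,
$$H(p,t)-py_J<\min_{r}\big(H(r,t)-ry_J\big)+\Delta\quad\Longrightarrow\quad p\in J^*:=(p_0-\sigma_k,\ p_0+2\sigma_k).\tag{5.4}$$

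For $|z_0|\le1/2$ consider the point $x_0:=(y_J,z_0,-\Gamma(y_J,z_0,t))$ and the test points
$$\big(y,\ z,\ -\Gamma(y,z,t)-\Delta/2\big),\qquad y\in[0,1],\ |z|\le1 .$$
All these points lie in a ball $aB$, with $a$ independent of $k$ and $J$. We have $F(x_0)=t$, while $F\le t-\Delta/(2C_3)$ at the test points.

Let $u$ be a $\Delta/(4C_3)$-separator at $x_0$ for $F$ on $aB$. The test point with $(y,z)=(y_J,z_0)$ shows that the last coordinate of $u$ is positive. So we may take $u=(p,\zeta,1)$, and then
$$p(y-y_J)+\langle\zeta,z-z_0\rangle<\Gamma(y,z,t)-\Gamma(y_J,z_0,t)+\Delta/2 .$$

First take $z=z_0$. Up to a constant, the restriction of $\Gamma(\cdot,z_0,t)$ to $[0,1]$ is the conjugate of $H(\cdot,t)$. Taking the supremum over $y\in[0,1]$ therefore gives the hypothesis of (5.4), and $p\in J^*$. Next take $y=y_J$ and $|z-z_0|=\sqrt\Delta$. This gives $|\zeta-z_0|\le\sqrt\Delta$.

By comparing volumes in $\mathbb R^{n-2}$, every heavy $J$ requires at least $(2\sqrt\Delta)^{-(n-2)}$ vectors with $p\in J^*$. Each $p$ lies in at most three intervals $J^*$. By Lemma 5.1, a list of $\Delta/(4C_3)$-separators for $F$ on $aB$ has length
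$$\gtrsim\sigma_k^{-1}\varepsilon_k^{-(n-2)/2}=\omega_k^{1/2}\varepsilon_k^{-\alpha}.$$

It remains to arrange differentiability also at the levels outside $[0,1]$. Extend $H$ instead by replacing $t$ with $\vartheta(t)$ in its second argument. Here $\vartheta:\mathbb R\to[0,1]$ is smooth and nondecreasing, equal to $0$ for $t\le0$ and to $1$ for $t\ge1$. The function $H(p,\vartheta(t))$ still has bounded first and second derivatives in $t$, and for $t\in[0,1]$ it runs through the same functions of $p$. So the whole argument applies to it. Its affine extension in $t$ is constant outside $[0,1]$. The maximizer defining $\Gamma$ is now unique for every real $t$, so $\Gamma$ is $C^1$. By the implicit function theorem, $F$ is $C^1$ as well.

Finally, take $f(x):=\lambda F(ax)$, with $\lambda>0$ so small that $f$ is 1-Lipschitz on $B$. $\square$

We can now prove the main result.

**Theorem 5.3.** *Let $n\ge2$ and let $\varphi:(0,1]\to(0,\infty)$ be nonincreasing. The following conditions are equivalent.*

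1. *$\displaystyle\int_0^1\varphi(\varepsilon)^4\,\varepsilon^{2n-2}\,d\varepsilon<\infty$.*
2. *There is a continuously differentiable convex function $f$ on $\mathbb R^n$, 1-Lipschitz on $B$, with $N(f,\varepsilon)\ge\varphi(\varepsilon)$ for all sufficiently small $\varepsilon$.*
3. *There is an easy function $f$ on $B$ with $N(f,\varepsilon)\ge\varphi(\varepsilon)$ for all sufficiently small $\varepsilon$.*

*Proof.* The implication $2\Rightarrow3$ is clear, and $3\Rightarrow1$ follows from Lemma 2.3 and Theorem 4.5.

Assume 1. By monotonicity of $\varphi$, the sequence $A_l:=(2^{-\alpha l}\varphi(2^{-l}))^2$ is square summable. Choose positive numbers $\Lambda_l\to\infty$ such that $(\Lambda_lA_l)$ is still square summable, and put
$$\bar A_l:=\sup_{i\ge0}2^{-|l-i|/22}\Lambda_iA_i .$$
This sequence is square summable, and it changes by a factor of at most $2$ in $22$ steps.

Define $\omega_k$ recursively from $\omega_0=1$. Write $\varepsilon_k=2^{-20k}\omega_k^2=2^{-l_k}$. Put $\omega_{k+1}:=\omega_k/2$ if $\omega_k>\bar A_{l_k}$, and $\omega_{k+1}:=2\omega_k$ otherwise. Then $l_{k+1}-l_k\in\{18,22\}$.

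Consider $r_k:=\omega_k/\bar A_{l_k}$. If $r_k>1$ then $r_{k+1}\in[r_k/4,r_k]$. Otherwise $r_{k+1}\in[r_k,4r_k]$. Hence $r_k$ stays between two positive constants. In particular (5.1) holds, and we take $f$ and $c$ from Lemma 5.2.

For small $\varepsilon$, choose $k$ and $l$ with $c\varepsilon_{k+1}<\varepsilon\le c\varepsilon_k$ and $2^{-l}\le\varepsilon<2^{1-l}$. Then $|l-l_k|$ is bounded. So, for some $c'>0$ independent of $\varepsilon$,
$$N(f,\varepsilon)\ge c'\,2^{\alpha l}\bar A_l^{1/2}\ge c'\Lambda_l^{1/2}\varphi(2^{-l})\ge c'\Lambda_l^{1/2}\varphi(\varepsilon).$$
Since $\Lambda_l\to\infty$, condition 2 follows. $\square$

## 6. Examples

### 6.1. Rates for a single easy function

Let $\varphi(\varepsilon)=\varepsilon^{-\alpha}(\log(1/\varepsilon))^{-\beta}$ near $0$. The integral in Theorem 5.3 converges exactly when $\beta>1/4$. This is the statement made in the introduction.

Lemma 2.3 and Theorem 4.5 also show that every easy function satisfies
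$$N(f,\varepsilon)=o(\varepsilon^{-\alpha}).$$
No prescribed rate can replace the little-$o$. Indeed, let $\varrho(\varepsilon)>0$ tend to $0$ with $\varepsilon$. Choose $\varepsilon_i\downarrow0$ with $\sum_i\varrho(\varepsilon_i)<\infty$, and put
$$\varphi(\varepsilon):=1+\sum_{i:\ \varepsilon_i\ge\varepsilon}\varrho(\varepsilon_i)\,\varepsilon_i^{-\alpha}.$$
By Minkowski's inequality, $\varphi$ passes the test. So one convex function has $N(f,\varepsilon_i)\ge\varrho(\varepsilon_i)\varepsilon_i^{-\alpha}$ for all large $i$. Gains of this kind for individual functions are familiar from rational approximation [10].

### 6.2. A smooth quasiconvex function that fails the test

Theorem 4.5 does not extend to all the regular quasiconvex functions of [5, Section 6.1]. For $(y,z,w)\in B\subseteq\mathbb R\times\mathbb R^{n-2}\times\mathbb R$ let
$$f(y,z,w):=\frac{w+|z|^2}{2+y}.$$
As a convex function divided by a positive affine function, $f$ is quasiconvex. It is smooth on a neighbourhood of $B$ and has no stationary point.

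**Lemma 6.1.** *For $0<\varepsilon\le1/64$ we have $N(f,\varepsilon)\ge(64\varepsilon)^{-n/2}$.*

*Proof.* For $|t|\le1/8$ and $|z_0|\le1/4$, the point $x_0:=(0,z_0,2t-|z_0|^2)$ has value $t$. For $|\eta|\le1/2$ and $|\zeta|\le\sqrt\varepsilon$, the point
$$x_0+\big(\eta,\ \zeta,\ t\eta-2\langle z_0,\zeta\rangle-4\varepsilon\big)$$
lies in $B$ and has value $t+(|\zeta|^2-4\varepsilon)/(2+\eta)<t-\varepsilon$. Hence every $\varepsilon$-separator at $x_0$ is a positive multiple of some $(p,q,1)$ with $|p+t|\le8\varepsilon$ and $|q-2z_0|\le4\sqrt\varepsilon$. Comparing volumes shows that a list needs at least $(64\varepsilon)^{-1}(8\sqrt\varepsilon)^{-(n-2)}$ vectors. $\square$

For this function the integral in Theorem 4.5 diverges.
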